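\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
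\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{The Rate Loss of Greedy Coding of Gauss-Markov Sources with Covariance Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector Gauss-Markov source can be coded causally by applying the optimal one-shot test channel to each prediction error. Under covariance matrix distortion constraints, this greedy rule iterates the minimum of two matrices defined by Zahedi \emph{et al.} We ask how much information rate it loses relative to the sequential rate-distortion function (RDF). We show that the worst-case loss over all $n$-dimensional sources, unstable ones included, is exactly $\frac12\lfloor n/2\rfloor$ bits per time step. With mean-squared error constraints, where the rule becomes dynamic reverse water-filling, it is exactly $\max_{l\in\{1,\dots,n\}}\frac l2\log_2\frac nl$ bits. For time-varying models, no scheme that is ignorant of the future parameters has a smaller worst-case loss. We then let the parameters be known $H$ steps ahead, and allow singular driving noise. For $n\geq3$ and either constraint, the least worst-case loss is at most $n/(2e(H+1))$ nats per step, and is asymptotic to this value as $H\to\infty$. For $n=2$ it is exactly $1/(2(H+1))$ bits. Finally, for time-invariant models with nonsingular driving noise, we prove that the greedy recursion converges under a covariance constraint, whereas dynamic reverse water-filling may cycle.
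\end{abstract}

\section{Introduction}
\label{intro}

A sensor that monitors a process in real time has to describe each measurement before the next one arrives. The receiver can predict the new measurement from the earlier descriptions, so it is natural to encode only the prediction error. Suppose that this error is Gaussian with covariance matrix $\bPi$, and that the covariance matrix of the reconstruction error may not exceed $\bD$. In general $\bPi$ and $\bD$ are not comparable, since the prediction is already good enough in some directions and not in others. Zahedi, \O stergaard, Jensen, Naylor and Bech \cite{Zahedi} solved this one-shot problem for i.i.d. vectors. They defined a matrix $\min(\bPi,\bD)$, and showed that it is the error covariance of an optimal test channel.

For a source with memory, $\bx_t=\bA\bx_{t-1}+\bw_t$, using their test channel at every time gives the recursion
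\begin{equation}
\label{recursion}
\bP_t=\min(\bPi_t,\bD),\qquad \bPi_{t+1}=\bA\bP_t\bA^T+\bW,
\end{equation}
where $\bW$ is the covariance matrix of $\bw_t$. We call this the greedy rule. It needs one joint diagonalization per step and no knowledge of the future. However, the error left at one time determines what has to be sent at the next, and a choice that is cheapest now may be expensive later.

In this paper, we ask how much rate is lost by iterating the minimum of two matrices, whether another rule with the same knowledge could lose less, and how much is gained by knowing the model a few steps in advance. Throughout, rate means the mutual information of a causal test channel. Its relation to the rates of zero-delay codes is discussed in \cite{Tanaka,SOC}.

\subsection{Notation}

Bold capitals are matrices and bold lowercase letters are vectors, with $\be_j$ the $j$th unit vector of $\mathbb{R}^n$. We write $\bx^t=(\bx_1,\dots,\bx_t)$. The determinant, the trace and the entries of $\bX$ are $|\bX|$, $\tr\bX$ and $X_{ij}$, and $\diag(\cdot)$ forms a block diagonal matrix. The relation $\bX\preceq\bY$ ($\bX\prec\bY$) says that $\bY-\bX$ is positive semidefinite (definite), and monotonicity in a matrix argument refers to this order. Logarithms are natural, and $\log^+a=\log\max(a,1)$. Our results involve three constants:
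\begin{equation}
\label{constants}
\alpha_n=\Big\lfloor\frac n2\Big\rfloor\log2,\qquad
\beta_n=\max_{l\in\{1,\dots,n\}}l\log\frac nl,\qquad
\bar\beta_n=\begin{cases}\log n,&n\leq2,\\ n/e,&n\geq3.\end{cases}
\end{equation}
The last one is the maximum of $l\log(n/l)$ over real $l\in[1,n]$. Thus $\alpha_n\leq\beta_n\leq\bar\beta_n$.

\subsection{Distortion Constraints}

A distortion constraint requires the error covariance to lie in a set $\cD$ of positive-semidefinite matrices. We always assume that $\cD$ is closed and convex, that it contains a positive-definite matrix, and that $\bO\preceq\bP'\preceq\bP\in\cD$ implies $\bP'\in\cD$. Two classes are of particular interest. The first consists of the covariance matrix constraints
\begin{equation*}
\cD=\{\bP\succeq\bO:\ \bP\preceq\bD\},\qquad\bD\succ\bO.
\end{equation*}
The second consists of the (weighted) mean-squared error (MSE) constraints
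\begin{equation*}
\cD=\{\bP\succeq\bO:\ \tr(\bOm\bP)\leq1\},\qquad\bOm\succ\bO.
\end{equation*}
We let the constraint vary in time. Within these two classes this is only a convenience, because a change of coordinates at each time turns $\bD$ or $\bOm$ into the identity matrix.

\subsection{Motivation}

The greedy rule has a history in sequential rate-distortion theory. In \cite{TSM}, reverse water-filling on the current prediction error was proposed as the solution for vector Gauss-Markov sources with an MSE constraint. In \cite{STT}, a counterexample showed that this is not optimal in general. The correct sequential RDF is the value of a semidefinite program \cite{Tanaka}, which involves the model over the whole horizon. Zero-delay coding with covariance matrix constraints was considered in \cite{SOS}. We are not aware of any earlier determination of the worst-case loss of the greedy rule, for either constraint.

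Related losses are known in successive refinement, where one source is described repeatedly. In \cite{LB}, the loss under squared error was bounded by half a bit per sample. In \cite{Nayak}, it was shown for a two-dimensional Gaussian source with individual distortion constraints that an optimal first stage can cost half a bit at the second stage. Our worst-case source for covariance constraints makes an effect of this kind recur at every time, in $\lfloor n/2\rfloor$ planes at once. The difficulty in the opposite direction is that the greedy and the optimal encoders have different pasts. Their prediction errors therefore have different, and in general incomparable, covariance matrices.

We handle this with the potential function method of online algorithms \cite{BE}, taking the RDF of \cite{Zahedi} as the potential. Optimizing over windows of fixed length, with a penalty inversely proportional to the length, is also known in online optimization with switching costs \cite{Lin}. Here we obtain the sharp constant. Our scheme achieves it by changing the weight of the last term in the window.

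\subsection{Overview of the Paper}

In Section \ref{main}, we formulate the problem and show that the minimum of two matrices defines a directed distance which prediction cannot increase. We then state the two main theorems, one without and one with advance knowledge of the model, and prove them by lower and upper bounds. Section \ref{applications} treats the convergence of (\ref{recursion}), dynamic reverse water-filling, and short previews. Section \ref{conclusion} concludes the paper. The longer proofs are in the appendices.

\section{Vector Gaussian Sequential Coding Problem}
\label{main}

A \emph{model} of length $T$ is a sequence of triples $(\bA_t,\bW_t,\cD_t)$, $t=1,\dots,T$, where the matrices are $n\times n$, $\bA_1=\bO$, $\bW_t\succeq\bO$, and $\bA_t\bA_t^T+\bW_t\succ\bO$. The source is
\begin{equation*}
\bx_t=\bA_t\bx_{t-1}+\bw_t,
\end{equation*}
where the $\bw_t\sim\mathcal{N}(\bO,\bW_t)$ are independent. Thus $\bW_1$ is the covariance matrix of $\bx_1$. No stability is assumed. The model is \emph{time-invariant} if $\cD_t=\cD$ for all $t$ and $(\bA_t,\bW_t)=(\bA,\bW)$ for $t\geq2$.

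\begin{definition}
A causal test channel generates $\hx_t$ from $(\bx^t,\hx^{t-1})$ through a stochastic kernel, for $t=1,\dots,T$. It is admissible if $\Ex[(\bx_t-\hx_t)(\bx_t-\hx_t)^T]\in\cD_t$ for all $t$. Its total rate is $I_T=I(\bx_1,\dots,\bx_T;\hx_1,\dots,\hx_T)$. The sequential RDF $R_T$ is the infimum of $I_T$ over admissible test channels.
\end{definition}

\begin{definition}
A scheme with preview $H\in\{0,1,\dots\}$ assigns an admissible test channel to every model of length $T$ in a given class, such that the kernel at time $t$ depends only on $T$ and on the triples with index at most $t+H$. The least worst-case loss is
\begin{equation*}
\rho_H=\limsup_{T\to\infty}\ \inf_{\text{schemes}}\ \sup_{\text{models}}\ \frac{I_T-R_T}{T}.
\end{equation*}
We write $\rho_H^{\rm cov}$ and $\rho_H^{\rm mse}$ for the classes of all $n$-dimensional models with covariance and with MSE constraints, respectively.
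\end{definition}

Note that the preview concerns the parameters of the model. Future samples of the source are never available. The benchmark $R_T$ is also causal in the samples, but it may use all the parameters.

The problem reduces to a choice of matrices. Let $F_t(\bP)=\bA_t\bP\bA_t^T+\bW_t$. A \emph{trajectory} is a sequence of matrices with
\begin{equation}
\label{trajectory}
\bP_t\in\cD_t,\qquad\bO\prec\bP_t\preceq\bPi_t,\qquad\bPi_{t+1}=F_{t+1}(\bP_t),
\end{equation}
where $\bPi_1=\bW_1$. Its cost is
\begin{equation}
\label{cost}
C_T=\sum_{t=1}^T\frac12\log\frac{|\bPi_t|}{|\bP_t|}
=\frac12\log|\bPi_1|+\sum_{t=1}^{T-1}g_{t+1}(\bP_t)-\frac12\log|\bP_T|,
\end{equation}
where
\begin{equation*}
g_t(\bP)=\frac12\log\frac{|F_t(\bP)|}{|\bP|}.
\end{equation*}
The following lemma is known for MSE constraints and nonsingular noise \cite{Tanaka}.

\begin{lemma}
\label{lem_gauss}
Every trajectory is realized by an admissible Gaussian test channel with $I_T=C_T$, whose kernel at time $t$ depends only on $\bA_t$, $\bPi_t$ and $\bP_t$. Conversely, for every admissible test channel with $I_T<\infty$, the matrices $\bP_t=\Ex[\operatorname{Cov}(\bx_t|\hx^t)]$ form a trajectory with $C_T\leq I_T$.
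\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app_gauss}.
\end{IEEEproof}

The \emph{greedy trajectory} maximizes $|\bP_t|$ subject to (\ref{trajectory}), successively for $t=1,2,\dots$. The maximizer is unique because $\log|\bP|$ is strictly concave. By Lemma \ref{lem_gauss}, this defines a scheme with preview $0$. We denote its total rate by $C_T^{\rm gr}$.

\subsection{Minimum of Two Matrices as a Distance}

Given $\bX,\bY\succ\bO$, choose an invertible $\bV$ such that $\bV\bX\bV^T=\diag(x_i)$ and $\bV\bY\bV^T=\diag(y_i)$. Following \cite{Zahedi}, let
\begin{equation*}
\min(\bX,\bY)=\bV^{-1}\diag\big(\min(x_i,y_i)\big)\bV^{-T}.
\end{equation*}
By \cite[Lemmas 1 and 2]{Zahedi}, this matrix has the largest determinant among all $\bM\succ\bO$ with $\bM\preceq\bX$ and $\bM\preceq\bY$. It is the only such maximizer, so it does not depend on $\bV$. Under covariance constraints, the greedy trajectory is therefore $\bP_t=\min(\bPi_t,\bD_t)$. Define
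\begin{equation}
\label{distance}
d(\bX,\bY)=\frac12\log\frac{|\bX|}{|\min(\bX,\bY)|}=\frac12\sum_{i=1}^n\log^+\lambda_i(\bY^{-1}\bX),
\end{equation}
where $\lambda_i(\cdot)$ are the eigenvalues. This is the RDF of \cite{Zahedi} for a directly observed source with covariance matrix $\bX$ and target distortion $\bY$.

\begin{lemma}
\label{lem_distance}
On positive-definite matrices, the following properties hold:
\begin{enumerate}
\item $g_t$ is convex and nonincreasing.
\item $d(\bX,\bY)$ is nondecreasing in $\bX$ and nonincreasing in $\bY$.
\item $d(\bX,\bY)-d(\bY,\bX)=\frac12\log(|\bX|/|\bY|)$.
\item $d(\bX,\bZ)\leq d(\bX,\bY)+d(\bY,\bZ)$.
\item $d(F_t(\bX),F_t(\bY))\leq d(\bX,\bY)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We drop the index $t$. If $\bW\succ\bO$, then
\begin{equation}
\label{gform}
2g(\bP)=\log|\bW|+\log|\bP^{-1}+\bA^T\bW^{-1}\bA|,
\end{equation}
which is nonincreasing. The inverse of the last matrix is $\bP-\bP\bA^TF(\bP)^{-1}\bA\bP$. This is a Schur complement of a positive-definite matrix that is affine in $\bP$, so it is concave in $\bP$. Hence $g$ is convex. For singular $\bW$, use $\bW+\epsilon\bI$ and let $\epsilon\to0$. This proves Property 1. Properties 2 and 3 follow from (\ref{distance}) and the monotonicity of eigenvalues.

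Now let $\bM=\min(\bX,\bY)$. The matrix $\min(\bM,\bZ)$ lies below both $\bX$ and $\bZ$, so
\begin{equation*}
d(\bX,\bZ)\leq\frac12\log\frac{|\bX|}{|\min(\bM,\bZ)|}=d(\bX,\bY)+d(\bM,\bZ)\leq d(\bX,\bY)+d(\bY,\bZ).
\end{equation*}
Likewise, $F(\bM)$ lies below both $F(\bX)$ and $F(\bY)$, so
\begin{equation*}
d(F(\bX),F(\bY))\leq\frac12\log\frac{|F(\bX)|}{|F(\bM)|}=d(\bX,\bY)+g(\bX)-g(\bM)\leq d(\bX,\bY).
\end{equation*}
These are Properties 4 and 5.
\end{IEEEproof}

\subsection{Rate Loss}

We now state the main results, using the constants in (\ref{constants}).

\begin{theorem}
\label{th_greedy}
For every model and every $T$, we have $C_T^{\rm gr}-R_T\leq T\beta_n/2$. If all the constraints are covariance constraints, then $C_T^{\rm gr}-R_T\leq T\alpha_n/2$. Both constants are sharp in two senses:
\begin{enumerate}
\item The supremum of $\liminf_{T\to\infty}(C_T^{\rm gr}-R_T)/T$ over time-invariant models with $\bW\succ\bO$ (and arbitrary $\bA$) is $\alpha_n/2$ for covariance constraints, and $\beta_n/2$ for MSE constraints.
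\item $\rho_0^{\rm cov}=\alpha_n/2$ and $\rho_0^{\rm mse}=\beta_n/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th_preview}
For every $n\geq1$ and $H\geq0$,
\begin{equation}
\label{finiteH}
\alpha_n\leq2(H+1)\rho_H^{\rm cov}\leq\bar\beta_n,\qquad
\beta_n\leq2(H+1)\rho_H^{\rm mse}\leq\bar\beta_n.
\end{equation}
Moreover, for every $n$,
\begin{equation*}
\lim_{H\to\infty}H\rho_H^{\rm cov}=\lim_{H\to\infty}H\rho_H^{\rm mse}=\frac{\bar\beta_n}{2}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{th_greedy} and \ref{th_preview}]
The lower bounds are Lemmas \ref{lem_low} and \ref{lem_low2} in Section \ref{lower}. For $n\leq2$ the three constants coincide, so Lemma \ref{lem_low} also gives the lower bound on the limits. The upper bounds are Lemmas \ref{lem_greedy} and \ref{lem_window} in Section \ref{upper}, combined with Lemma \ref{lem_gauss}.
\end{IEEEproof}

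\subsection{Lower Bounds on the Loss}
\label{lower}

Consider a transition that strongly amplifies one subspace and forgets its orthogonal complement. Rate spent on the amplified subspace before the transition is saved afterwards, whereas rate spent on the forgotten subspace is not. An encoder that knows the transition therefore puts as much of the permitted error as it can into the forgotten subspace. We choose this subspace at random, and keep it out of the preview by freezing the source for $H$ steps.

\begin{lemma}
\label{lem_low}
The lower bounds in (\ref{finiteH}) hold. The suprema in part 1 of Theorem \ref{th_greedy} are at least $\alpha_n/2$ and $\beta_n/2$, respectively.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app_low}.
\end{IEEEproof}

With an MSE constraint, the forgotten subspace should have dimension close to $n/e$. To reach this value on average, we also make the dimension random. This requires a preparatory phase, in which the encoder pays a price proportional to the error variances that it keeps. The phase can be built from covariance constraints as well, and its duration is negligible for large $H$.

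\begin{lemma}
\label{lem_low2}
Let $n\geq3$. For every $\delta>0$ there is an integer $L$, not depending on $H$, such that both $\rho_H^{\rm cov}$ and $\rho_H^{\rm mse}$ are at least
\begin{equation*}
\frac{n/e-\delta}{2(H+L)}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app_low2}.
\end{IEEEproof}

\subsection{Upper Bounds on the Loss}
\label{upper}

We first show that it is enough to compare encoders which share the same past. Fix a trajectory $\bP$ and a block of times $s,\dots,r$. An \emph{alternative} on this block is a sequence $\bM_s,\dots,\bM_r$ with
\begin{equation*}
\bM_t\in\cD_t,\qquad\bO\prec\bM_t\preceq\bPi_t^M,\qquad\bPi_s^M=\bPi_s,\qquad\bPi_{t+1}^M=F_{t+1}(\bM_t).
\end{equation*}
Its cost is $C(\bM)=\sum_{t=s}^rd(\bPi_t^M,\bM_t)$. We use the same symbol for the cost of a trajectory on the block.

\begin{lemma}
\label{lem_potential}
Partition $\{1,\dots,T\}$ into consecutive blocks. Suppose that on the $j$th block, with last time $r$, every alternative satisfies
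\begin{equation}
\label{local}
C(\bP)-C(\bM)+d(\bP_r,\bM_r)\leq\xi_j.
\end{equation}
Then the cost of the trajectory $\bP$ is at most $R_T+\sum_j\xi_j$.
\end{lemma}

\begin{IEEEproof}
Let $\bP^*$ be any trajectory, with prediction matrices $\bPi_t^*$. Set $\phi_0=0$ and $\phi_t=d(\bP_t,\bP_t^*)$. On the block $s,\dots,r$, define recursively $\bM_t=\min(\bPi_t^M,\bP_t^*)$. Since $\bM_t\preceq\bP_t^*\in\cD_t$, this is an alternative, and its cost at time $t$ is $d(\bPi_t^M,\bP_t^*)$. By Properties 4 and 5, and because $\bPi_1=\bPi_1^*$,
\begin{equation*}
d(\bPi_s,\bP_s^*)\leq d(\bPi_s,\bPi_s^*)+d(\bPi_s^*,\bP_s^*)\leq\phi_{s-1}+d(\bPi_s^*,\bP_s^*).
\end{equation*}
For $t>s$ we have $\bPi_t^M\preceq\bPi_t^*$, so $d(\bPi_t^M,\bP_t^*)\leq d(\bPi_t^*,\bP_t^*)$. Hence $C(\bM)\leq C(\bP^*)+\phi_{s-1}$. Also $\phi_r\leq d(\bP_r,\bM_r)$ by Property 2. Substituting in (\ref{local}) gives
\begin{equation*}
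C(\bP)+\phi_r\leq C(\bP^*)+\phi_{s-1}+\xi_j.
\end{equation*}
Sum over the blocks, use $\phi_T\geq0$, and take the infimum over $\bP^*$.
\end{IEEEproof}

\begin{lemma}
\label{lem_greedy}
For every model, $C_T^{\rm gr}-R_T\leq T\beta_n/2$. Under covariance constraints,
\begin{equation}
\label{refined}
C_T^{\rm gr}-R_T\leq\frac{\log2}{2}\sum_{t=1}^T\min(k_t,n-k_t),
\end{equation}
where $k_t=\rank(\bPi_t-\bP_t)$ is the number of components that the greedy rule transmits at time $t$.
\end{lemma}

\begin{IEEEproof}
Use blocks of length one and drop the time index. By Property 3, the left-hand side of (\ref{local}) equals $d(\bM,\bP)$.

The derivative of $\log|\cdot|$ at $\bP$ in the direction $\bM-\bP$ cannot be positive. Hence $\tr(\bP^{-1}\bM)\leq n$, which is the usual optimality condition for determinant maximization \cite{KW}. If $\bP^{-1}\bM$ has $l\geq1$ eigenvalues above one, their product is thus at most $(n/l)^l$. This gives $d(\bM,\bP)\leq\beta_n/2$.

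For a covariance constraint, choose coordinates in which $\bPi$ and $\bD$ are diagonal and $\bP=\bI$. There are $k$ coordinates with $\Pi_{ii}>1$, and on these $D_{ii}=1$. On the other $n-k$ coordinates, $\Pi_{ii}=1$. Since $\bM\preceq\bD$ and $\bM\preceq\bPi$, both of the corresponding diagonal blocks of $\bM$ are at most $\bI$. It follows that $\bM\preceq2\bI$. By eigenvalue interlacing, at most $\min(k,n-k)$ eigenvalues of $\bM$ exceed one. Hence $d(\bM,\bP)\leq\frac12\min(k,n-k)\log2$.
\end{IEEEproof}

We next describe the scheme with preview $H$. Divide the time into blocks of length $H+1$, the last of which may be shorter. At the start of a block $s,\dots,r$, all of its parameters are known. As in (\ref{cost}), write
\begin{equation*}
C(\bM)=G(\bM)-\frac12\log|\bM_r|,\qquad G(\bM)=\frac12\log|\bPi_s|+\sum_{t=s}^{r-1}g_{t+1}(\bM_t).
\end{equation*}
Among all alternatives, the scheme uses one that minimizes
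\begin{equation}
\label{window}
G(\bM)-\frac\mu2\log|\bM_r|,\qquad\mu=\max\Big(\frac1n,\frac1e\Big).
\end{equation}
This is a convex program. For $H=0$ it gives the greedy rule.

\begin{lemma}
\label{lem_window}
For every model, the minimum in (\ref{window}) is attained, and the resulting trajectory satisfies
\begin{equation*}
C_T-R_T\leq\Big\lceil\frac{T}{H+1}\Big\rceil\frac{\bar\beta_n}{2}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app_window}.
\end{IEEEproof}

\emph{Remark:} The choice $\mu=1$ would minimize the rate within the block. It treats the accuracy left at the end of the block as worthless, although this accuracy may save rate later. For $n\geq3$, the rule (\ref{window}) credits the encoder with a fraction $1-1/e$ of it.

\section{Applications and Special Cases}
\label{applications}

\subsection{Time-Invariant Sources}

Convergence of a Riccati recursion is commonly proved by monotonicity. That argument is not available for (\ref{recursion}), because $\min(\bPi,\bD)$ is not monotone in $\bPi$ when $n\geq2$. We use instead the Riemannian distance
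\begin{equation*}
d_R(\bX,\bY)=\Big(\sum_{i=1}^n\log^2\lambda_i(\bY^{-1}\bX)\Big)^{1/2},
\end{equation*}
as was done for the Kalman filter in \cite{Bougerol}.

\begin{proposition}
\label{prop_conv}
Let $\bA$ be arbitrary and $\bW,\bD\succ\bO$. The map $\Phi(\bPi)=\bA\min(\bPi,\bD)\bA^T+\bW$ satisfies
\begin{equation*}
d_R(\Phi(\bX),\Phi(\bY))\leq q\,d_R(\bX,\bY),\qquad
q=\lambda_{\max}\big((\bA\bD\bA^T+\bW)^{-1}\bA\bD\bA^T\big)<1.
\end{equation*}
It has a unique positive-definite fixed point $\bPi_\infty$, to which (\ref{recursion}) converges geometrically from every $\bPi_1\succ\bO$.
\end{proposition}

\begin{IEEEproof}
See Appendix \ref{app_conv}.
\end{IEEEproof}

The greedy rate per step thus tends to $d(\bPi_\infty,\bD)$. By Theorem \ref{th_greedy},
\begin{equation*}
d(\bPi_\infty,\bD)-\frac{\alpha_n}{2}\leq\liminf_{T\to\infty}\frac{R_T}{T}\leq\limsup_{T\to\infty}\frac{R_T}{T}\leq d(\bPi_\infty,\bD).
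\end{equation*}
In other words, the formula of \cite{Zahedi}, evaluated at the fixed point, gives the sequential RDF to within a quarter of a bit per dimension. Note also from (\ref{refined}) that there is no loss if, at every time, the greedy rule transmits either all components or none.

\subsection{Mean-Squared Error Constraint}

With the constraint $\tr\bP_t\leq D$, the greedy rule is $\bP_t=\min(\bPi_t,\theta_t\bI)$, where the water level $\theta_t$ is chosen so that $\tr\bP_t=\min(D,\tr\bPi_t)$. This is dynamic reverse water-filling. Theorem \ref{th_greedy} gives the largest possible size of the suboptimality found in \cite{STT}. It is $\beta_n/2$ per step, which tends to $1/(2e)$ nats, or about $0.265$ bits, per dimension as $n\to\infty$.

Proposition \ref{prop_conv} has no counterpart here, even for stable sources. Let $n=4$, $D=320$ and $\bW=\diag(200,1,1,1)$. Let the nonzero entries of $\bA$ be $A_{21}=\sqrt3/2$, $A_{32}=1/2$ and $A_{43}=2$. Starting from the matrix $\bPi_1$ below, the recursion gives
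\begin{align*}
\bPi_1&=\diag(200,76,26,81),&\bP_1&=\diag(137,76,26,81),\\
\bPi_2&=\diag(200,103.75,20,105),&\bP_2&=\diag(100,100,20,100),
\end{align*}
and $\bPi_3=\bPi_1$. The water level therefore alternates between $137$ and $100$ forever.

\subsection{Short Previews}

For $n=2$, the bounds in (\ref{finiteH}) coincide. Under either constraint and for every $H$, the least worst-case loss is exactly $1/(2(H+1))$ bits per step.

For $n\geq3$, the choice $l=\lfloor n/2\rfloor$ has $n/l\in[2,3]$, which gives $\beta_n\geq\frac n2\log2$. For every $H$, the two bounds on $\rho_H^{\rm mse}$ in (\ref{finiteH}) thus differ by a factor of at most $2/(e\log2)<1.062$. The same holds for $\rho_H^{\rm cov}$ when $n$ is even.

\section{Conclusions and Discussion}
\label{conclusion}

We studied what happens when the minimum of two matrices is iterated along a Gauss-Markov source. The associated RDF is a directed distance that prediction does not increase, and this reduces the comparison with the optimal causal encoder to a single step. We obtained the exact worst-case loss of the greedy rule for covariance and MSE constraints, and showed that no scheme without preview has a smaller one. We also found the exact leading term of the least worst-case loss for long previews.

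Two questions remain open. For $n\geq3$ and a fixed $H\geq1$, we have bounds on $\rho_H$ but not its exact value. Also, the sources in our lower bounds are unstable. The upper bounds apply to stable sources too, but we have not shown that they are sharp in that smaller class.

\appendices

\section{Proof of Lemma \ref{lem_gauss}}
\label{app_gauss}

By causality and the chain rule,
\begin{equation}
\label{chain}
I_T=\sum_{t=1}^TI(\bx^t;\hx_t|\hx^{t-1})\geq\sum_{t=1}^TI(\bx_t;\hx_t|\hx^{t-1}).
\end{equation}
Given a trajectory, let
\begin{equation*}
\hx_t=\bA_t\hx_{t-1}+(\bI-\bP_t\bPi_t^{-1})(\bx_t-\bA_t\hx_{t-1})+\boldsymbol{\nu}_t,
\end{equation*}
with independent noise $\boldsymbol{\nu}_t\sim\mathcal{N}(\bO,\bP_t-\bP_t\bPi_t^{-1}\bP_t)$. By induction, $\bx_t-\bA_t\hx_{t-1}$ is independent of $\hx^{t-1}$ with covariance $\bPi_t$, and $\bx_t-\hx_t$ is independent of $\hx^t$ with covariance $\bP_t$. Equality holds in (\ref{chain}), so $I_T=C_T$.

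For the converse, $\bP_t$ is at most the error matrix of $\hx_t$, so $\bP_t\in\cD_t$. Since $\bw_t$ is independent of $(\bx^{t-1},\hx^{t-1})$, we have $\Ex[\operatorname{Cov}(\bx_t|\hx^{t-1})]=\bPi_t\succeq\bP_t$. Define
\begin{equation*}
\Delta_t^-=\tfrac12\log|2\pi e\bPi_t|-h(\bx_t|\hx^{t-1}),\qquad
\Delta_t=\tfrac12\log|2\pi e\bP_t|-h(\bx_t|\hx^t).
\end{equation*}
These are the expected divergences of the two conditional laws of $\bx_t$ from the Gaussian laws with the same conditional means and with covariances $\bPi_t$ and $\bP_t$. We have $\Delta_1^-=0$. Data processing through the channel from $\bx_{t-1}$ to $\bx_t$ gives $\Delta_t^-\leq\Delta_{t-1}$. Because $I_T<\infty$, induction shows that all these entropies are finite and that $\bP_t\succ\bO$. The right-hand side of (\ref{chain}) is then $C_T+\sum_t(\Delta_t-\Delta_t^-)\geq C_T+\Delta_T\geq C_T$.

\section{Proof of Lemma \ref{lem_low}}
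\label{app_low}

The case $n=1$ is trivial, so let $n\geq2$. We first describe a construction that is also used in Appendix \ref{app_low2}.

\subsection{Holds, Jumps and Episodes}

A \emph{hold} is the transition $(\bA,\bW)=(\bI,\bO)$. It has $g=0$, and a trajectory cannot increase across it. A \emph{jump} is a transition with
\begin{equation*}
\bW=w\bI,\qquad\bA^T\bA=w\gamma^2(\bI-\bE),
\end{equation*}
where $w,\gamma>0$ and $\bE$ is an orthogonal projection. Unless stated otherwise, we take $\bA=\sqrt w\gamma(\bI-\bE)$. By (\ref{gform}), up to a term not depending on $\bP$, the value of $2g(\bP)$ for a jump is
\begin{equation*}
\psi_{\bE}(\bP)=\log|\bP^{-1}+\gamma^2(\bI-\bE)|-(n-\tr\bE)\log\gamma^2.
\end{equation*}
Let $\bX_{\bE}$ denote the compression of $\bX$ to the range of $\bE$. The Schur complement of the block $(\bP^{-1})_{\bE}$ in $\bP^{-1}+\gamma^2(\bI-\bE)$ is at least $\gamma^2\bI$, and $(\bP^{-1})_{\bE}\succeq(\bP_{\bE})^{-1}$. Therefore
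\begin{equation}
\label{jump1}
\psi_{\bE}(\bP)\geq-\log|\bP_{\bE}|\geq\tr\big(\bE(\bI-\bP)\big).
\end{equation}
If $\bM\succ\bO$ commutes with $\bE$, then
\begin{equation}
\label{jump2}
\lim_{\gamma\to\infty}\psi_{\bE}(\bM)=-\log|\bM_{\bE}|.
\end{equation}

Our models consist of episodes of equal length, and $T$ is a multiple of that length. Each episode ends with a \emph{decision step} followed by $H$ further steps. These are entered through holds and have the same constraint as the decision step. A jump then leads to the next episode. Its projection $\bE$ is drawn independently for each episode from a distribution with finite support, and nothing in the model except that jump depends on $\bE$.

Fix a scheme with preview $H$. We may assume that its rate is finite on all these models, and replace it by the trajectory of Lemma \ref{lem_gauss}. Its matrix $\bP$ at a decision step is independent of the projection $\bE$ of that episode, because the jump lies $H+1$ steps ahead. Decreasing $\bP$ during the holds can only increase $\psi_{\bE}$. By (\ref{jump1}), the contribution of the jump, averaged over $\bE$, is thus at least
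\begin{equation}
\label{jump3}
\tr\big(\Ex[\bE](\bI-\bP)\big).
\end{equation}

We bound $R_T$ from above by the cost of a \emph{reference trajectory}, which may depend on $\bE$. It uses one matrix $\bM$ at the decision step and during the $H$ holds. We compare the two costs through the second form of (\ref{cost}), episode by episode. Only finitely many transitions, bounded constraint sets and reference matrices occur. By Property 1, the difference of the costs in the last episode, which has no jump, is therefore bounded below independently of $T$. Finally, the supremum over models is at least the average. Consequently, if the expected difference of $2\sum g$ is at least $B$ in each of the other episodes, then
\begin{equation}
\label{episode}
\rho_H\geq\frac{B}{2\cdot(\text{episode length})}.
\end{equation}
In what follows, $\theta,\epsilon>0$ satisfy $\theta+\epsilon<1$.

\subsection{Covariance Constraints}

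Let $m=\lfloor n/2\rfloor$, and split the coordinates into groups of sizes $m$, $m$ and $n-2m$. Each episode starts with its decision step, so it has length $H+1$. For a large $c>1$, let $\bD=\diag(\bI_m,c\bI_{n-m})$ and $\bW_1=\diag(c\bI_m,\bI_{n-m})$. For a uniformly random sign $\sigma$, the jump has $w=1$ and
\begin{equation*}
\bA=\frac{\gamma}{\sqrt2}\begin{pmatrix}\bI&-\sigma\bI&\bO\\\bO&\bO&\bO\\\bO&\bO&\bO\end{pmatrix},\qquad
\bE=\begin{pmatrix}\frac12\bI&\frac\sigma2\bI&\bO\\\frac\sigma2\bI&\frac12\bI&\bO\\\bO&\bO&\bI\end{pmatrix}.
\end{equation*}
At a decision step, $P_{ii}\leq1$ for all $i$. For $i\leq m$ this follows from $\bP\preceq\bD$, and for $i>m$ from $\bP\preceq\bPi$. Since $\Ex[\bE]$ is diagonal with positive entries, (\ref{jump3}) is nonnegative.

The reference trajectory uses
\begin{equation*}
\bM=\theta\begin{pmatrix}\bI&\sigma\bI&\bO\\\sigma\bI&\bI&\bO\\\bO&\bO&\bI\end{pmatrix}+\epsilon\bI.
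\end{equation*}
Its diagonal blocks of sizes $m$ and $n-m$ equal $(\theta+\epsilon)\bI\prec\bI$. For $c$ large enough, we thus have $\bM\preceq\bD$ and $\bM\preceq\bW_1$ for both signs. Moreover,
\begin{equation*}
\bA\bM\bA^T+\bI=\diag\big((1+\gamma^2\epsilon)\bI_m,\bI_{n-m}\big)\succeq\bW_1
\end{equation*}
when $\gamma^2\epsilon\geq c$. Hence the reference trajectory satisfies (\ref{trajectory}). By (\ref{jump2}), as $\gamma\to\infty$,
\begin{equation*}
\psi_{\bE}(\bM)\to-m\log(2\theta+\epsilon)-(n-2m)\log(\theta+\epsilon).
\end{equation*}
This tends to $-\alpha_n$ as $(\theta,\epsilon)\to(1,0)$. Now (\ref{episode}) gives $2(H+1)\rho_H^{\rm cov}\geq\alpha_n$.

\subsection{MSE Constraints}

The episodes again have length $H+1$. The constraint is $\tr\bP\leq n$, and we take $\bW_1=n\bI$ and $w=n$. Let $l$ attain $\beta_n$, and let $\bE$ be uniform over the coordinate projections of rank $l$. Then $\Ex[\bE]=(l/n)\bI$, so (\ref{jump3}) is nonnegative.

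The reference matrix $\bM=\theta(n/l)\bE+\epsilon\bI$ has trace less than $n$. In particular $\bM\preceq n\bI\preceq\bPi$ at each decision step, so (\ref{trajectory}) holds. By (\ref{jump2}), $\psi_{\bE}(\bM)\to-l\log(\theta n/l+\epsilon)$, which tends to $-\beta_n$ as $(\theta,\epsilon)\to(1,0)$. Hence $2(H+1)\rho_H^{\rm mse}\geq\beta_n$.

\subsection{Time-Invariant Models}

In either construction, take $H=0$ and use one fixed $\bE$ in all the jumps. The model is then time-invariant with $\bW\succ\bO$. The greedy trajectory is $\bP_t=\bI$. Indeed, $\bI$ is feasible at each step, and every feasible matrix has trace at most $n$, hence determinant at most one. By (\ref{jump1}), $\psi_{\bE}(\bI)\geq0$. Therefore
\begin{equation*}
\liminf_{T\to\infty}\frac{C_T^{\rm gr}-R_T}{T}\geq-\frac12\psi_{\bE}(\bM),
\end{equation*}
and the right-hand side can be made arbitrarily close to $\alpha_n/2$ or $\beta_n/2$, respectively.

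\section{Proof of Lemma \ref{lem_low2}}
\label{app_low2}

We use the construction of Appendix \ref{app_low} with a random projection satisfying
\begin{equation}
\label{randomE}
E_{nn}=\frac1e\ \text{ always},\qquad\Ex[\bE]=\frac1e\bI.
\end{equation}
To obtain it, choose $j$ uniformly in $\{1,\dots,n-1\}$ and an independent uniform sign $\sigma$. Let $\bE$ project onto the span of $\sqrt{1/e}\,\be_n+\sigma\sqrt{1-1/e}\,\be_j$ and of a random subset of the other $n-2$ unit vectors. Each of these is included independently with probability $p=(n/e-1)/(n-2)$, which lies in $[0,1]$ for $n\geq3$. The off-diagonal entries of $\bE$ have mean zero. For $i<n$, the mean of $E_{ii}$ is $(1-1/e+(n-2)p)/(n-1)=1/e$, as required.

For $\bv\neq\bO$ and a large $c$, a \emph{constraint along $\bv$} means either $\bP\preceq\bD$ or $\tr(\bOm\bP)\leq1$, depending on the class, where
\begin{equation*}
\bD=\frac{\bv\bv^T}{\|\bv\|^4}+c\Big(\bI-\frac{\bv\bv^T}{\|\bv\|^2}\Big),\qquad\bOm=\bv\bv^T+\frac1c\bI.
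\end{equation*}
In both cases the constraint implies $\bv^T\bP\bv\leq1$. Conversely, a fixed $\bP\succeq\bO$ with $\bv^T\bP\bv<1$ satisfies it for all large $c$.

A \emph{refresh} is the transition $\bA=\bI-\be_n\be_n^T$, $\bW=c\,\be_n\be_n^T$, which replaces the last coordinate by independent noise. If $\tilde{\bX}$ denotes the leading $(n-1)\times(n-1)$ block of $\bX$, then a refresh has
\begin{equation}
\label{refresh}
2g(\bX)-\log c=\log\frac{|\tilde{\bX}|}{|\bX|}\geq-\log X_{nn},
\end{equation}
with equality when $\bX$ is block diagonal. We omit the term $\log c$ below, since both trajectories pay it.

Fix an integer $J\geq2$ and put $\eta=(eJ)^{-1/2}$. A \emph{round for coordinate $j<n$} consists of two steps joined by a hold, with constraints along $\be_n+\eta\be_j$ and $\be_n-\eta\be_j$, respectively. The transition out of the round is a refresh. An episode consists of $J$ rounds for each $j<n$, a decision step with a constraint along $\be_n$, and the $H$ holds. Its length is $H+L$, where $L=2(n-1)J+1$. We take $\bW_1=c\bI$ and $w=c$.

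\emph{Cost of the scheme.} Let $\bX$ be its matrix at the second step of a round for $j$, and let $\bP$ be its matrix at the decision step of the same episode. Because of the hold, $\bX$ satisfies both constraints of the round. Averaging them gives $X_{nn}+\eta^2X_{jj}\leq1$. The leading block cannot increase across a hold or a refresh, so $X_{jj}\geq P_{jj}$. By (\ref{refresh}), the round therefore contributes at least
\begin{equation*}
-\log(1-\eta^2X_{jj})\geq\eta^2P_{jj}.
\end{equation*}
Adding all the rounds and the jump, and using (\ref{jump3}), (\ref{randomE}) and $P_{nn}\leq1$, we find that the contribution of the episode, averaged over $\bE$, is at least
\begin{equation}
\label{schemecost}
\frac1e\sum_{j<n}P_{jj}+\frac1e(n-\tr\bP)=\frac{n-P_{nn}}{e}\geq\frac{n-1}{e}.
\end{equation}

\emph{Cost of the reference trajectory.} Take $\theta>1/2$. At the decision step, use $\bM=\theta e\bE+\epsilon\bI$. At both steps of every round for $j$, use $\diag(\bK,q_j)$, where
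\begin{equation*}
\bK=\tilde{\bM}+\epsilon\bI_{n-1},\qquad q_j=\theta-\eta^2K_{jj}.
\end{equation*}
Since $K_{jj}\leq\theta e+2\epsilon<e$, we have $q_j>\theta-1/J>0$. The quadratic form of $\diag(\bK,q_j)$ at $\be_n\pm\eta\be_j$ equals $\theta<1$, and $M_{nn}=\theta+\epsilon<1$. All the distortion constraints thus hold for large $c$. The prediction matrix is at least $c\bI$ at the start of an episode, and equals $\diag(\bK,c)$ after a refresh. For large $c$, both of these dominate every $\diag(\bK,q_j)$. The latter also dominates $\bM$, because $\bK\succ\tilde{\bM}$. One value of $c$ works for the finitely many values of $\bE$, and for all $\gamma$ and $H$. Hence (\ref{trajectory}) holds.

By (\ref{refresh}) and (\ref{jump2}), as $\gamma\to\infty$ the contribution of the episode tends to
\begin{equation*}
-J\sum_{j<n}\log q_j-(\tr\bE)\log(\theta e+\epsilon),
\end{equation*}
which does not depend on $c$. As $(\theta,\epsilon)\to(1,0)$, this tends to $-J\sum_{j<n}\log(1-E_{jj}/J)-\tr\bE$. As $J\to\infty$, the last expression tends to $-E_{nn}=-1/e$.

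We can therefore fix $J$, then $(\theta,\epsilon)$, and then $c$ and $\gamma$, all independently of $H$, so that the reference trajectory contributes at most $-1/e+\delta$ for every $\bE$. Subtracting this from (\ref{schemecost}) gives $B=n/e-\delta$ in (\ref{episode}).

\section{Proof of Lemma \ref{lem_window}}
\label{app_window}

The alternatives on a block form a nonempty bounded convex set. By Property 1, each term of (\ref{window}) is bounded below on this set. Each term is thus also bounded above on a sublevel set of (\ref{window}). On such a set, $|\bM_r|$ is bounded away from zero. The same then holds for every $|\bM_t|$, by backward induction from
\begin{equation*}
|\bM_t|=|\bPi_{t+1}^M|e^{-2g_{t+1}(\bM_t)}\geq|\bM_{t+1}|e^{-2g_{t+1}(\bM_t)}.
\end{equation*}
The sublevel sets are therefore compact, and a minimizer $\bP=(\bP_s,\dots,\bP_r)$ exists.

By Lemma \ref{lem_potential}, it remains to prove (\ref{local}) with $\xi_j=\bar\beta_n/2$. By Property 3, its left-hand side equals
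\begin{equation}
\label{excess}
G(\bP)-G(\bM)+d(\bM_r,\bP_r).
\end{equation}

We first show that we may assume $\lambda_{\max}(\bP_r^{-1}\bM_r)\geq1$. Successively for $t=s,\dots,r$, replace $\bM_t$ by the matrix of largest determinant in
\begin{equation*}
\{\bX\in\cD_t:\ \bM_t\preceq\bX\preceq\bPi_t^M\},
\end{equation*}
where $\bPi_t^M$ is computed from the matrices already replaced. The result is an alternative, and (\ref{excess}) does not decrease, by Properties 1 and 2. Suppose that $\bM_t\prec\bP_t$ for some $t$ after this replacement. For small $\tau>0$, the matrix $\bM_t+\tau(\bPi_t^M-\bM_t)$ lies below $\bP_t$, and so belongs to $\cD_t$. Maximality of the determinant forces $\bM_t=\bPi_t^M$. Hence $\bPi_t^M\prec\bP_t\preceq\bPi_t$, which is impossible for $t=s$. For $t>s$, it says that
\begin{equation*}
\bA_t(\bP_{t-1}-\bM_{t-1})\bA_t^T\succ\bO.
\end{equation*}
The square matrix $\bA_t$ is then invertible, and $\bM_{t-1}\prec\bP_{t-1}$. Repeating the argument leads back to $t=s$, a contradiction. Thus the eigenvalues $\lambda_1\geq\dots\geq\lambda_n$ of $\bP_r^{-1}\bM_r$ satisfy $\lambda_1\geq1$.

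Next, the derivative of (\ref{window}) at $\bP$ in the direction $\bM-\bP$ is nonnegative. By convexity, the derivative of $G$ in this direction is at most $G(\bM)-G(\bP)$. Hence
\begin{equation*}
G(\bP)-G(\bM)\leq\frac\mu2\Big(n-\sum_{i=1}^n\lambda_i\Big).
\end{equation*}
Twice the expression (\ref{excess}) is therefore at most
\begin{equation*}
\mu n+\sum_{i=1}^n\big(\log^+\lambda_i-\mu\lambda_i\big).
\end{equation*}
Since $\mu\geq1/e$, every term of the sum is nonpositive. Since $\lambda_1\geq1$, the first term equals $\log\lambda_1-\mu\lambda_1\leq-\log\mu-1$. The total is thus at most $\mu n-\log\mu-1$. For $n\leq2$ we have $\mu=1/n$, and this equals $\log n$. For $n\geq3$ we have $\mu=1/e$, and it equals $n/e$. In both cases it is $\bar\beta_n$, as required.

\begin{thebibliography}{99}

\bibitem{Zahedi}
A. Zahedi, J. \O stergaard, S. H. Jensen, P. A. Naylor, and S. Bech, ``Source coding in networks with covariance distortion constraints,'' arXiv:1504.01090, 2015.

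\bibitem{Tanaka}
T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017.

\bibitem{SOC}
P. A. Stavrou, J. \O stergaard, and C. D. Charalambous, ``Zero-delay rate distortion via filtering for vector-valued Gaussian sources,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 12, no. 5, 2018.

\bibitem{TSM}
S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.

\bibitem{STT}
P. A. Stavrou, T. Tanaka, and S. Tatikonda, ``The time-invariant multidimensional Gaussian sequential rate-distortion problem revisited,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 5, 2020.

\bibitem{SOS}
P. A. Stavrou, J. \O stergaard, and M. Skoglund, ``On zero-delay source coding of LTI Gauss-Markov systems with covariance matrix distortion constraints,'' in \emph{Proc. European Control Conf.}, 2018.

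\bibitem{LB}
L. Lastras and T. Berger, ``All sources are nearly successively refinable,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 3, 2001.

\bibitem{Nayak}
J. Nayak, E. Tuncel, D. G\"und\"uz, and E. Erkip, ``Successive refinement of vector sources under individual distortion criteria,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, 2010.

\bibitem{BE}
A. Borodin and R. El-Yaniv, \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.

\bibitem{Lin}
M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. Int. Green Computing Conf.}, 2012.

\bibitem{KW}
J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol. 12, 1960.

\bibitem{Bougerol}
P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol. 31, no. 4, 1993.

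\bibitem{Bhatia}
R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\end{thebibliography}

\section{Proof of Proposition \ref{prop_conv}}
\label{app_conv}

We use the following facts from \cite[Ch. 6]{Bhatia}. The metric $d_R$ is complete and invariant under congruence. It is the length metric obtained by giving a tangent vector $\bZ$ at $\bX$ the Frobenius norm of $\bX^{-1/2}\bZ\bX^{-1/2}$.

After a change of coordinates, $\bD=\bI$. Then $\min(\bX,\bI)=\lim_{p\to\infty}f_p(\bX)$, where the function
\begin{equation*}
f_p(x)=(1+x^{-p})^{-1/p}
\end{equation*}
is applied to the eigenvalues. Note that $0<f_p<1$ and $0<xf_p'(x)/f_p(x)<1$.

Work in an eigenbasis of $\bX$, with eigenvalues $x_i$. By the Daleckii--Krein formula, the differential of $f_p$ multiplies $Z_{ij}$ by the divided difference of $f_p$ at $x_i,x_j$. The corresponding entry of the normalized tangent vector is thus multiplied by
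\begin{equation*}
\frac{f_p(x_i)-f_p(x_j)}{x_i-x_j}\sqrt{\frac{x_ix_j}{f_p(x_i)f_p(x_j)}}
=\frac{\sinh\big(\frac12\log\frac{f_p(x_i)}{f_p(x_j)}\big)}{\sinh\big(\frac12\log\frac{x_i}{x_j}\big)}\in[0,1],
\end{equation*}
where the value for $x_i=x_j$ is $x_if_p'(x_i)/f_p(x_i)$. Hence $f_p$ does not increase the length of any curve, and its image lies below $\bI$.

Let $F(\bY)=\bA\bY\bA^T+\bW$ and $\bO\prec\bY\preceq\bI$. The differential of $F$ at $\bY$ acts on normalized tangent vectors as $\bZ\mapsto\bK\bZ\bK^T$, where $\bK=F(\bY)^{-1/2}\bA\bY^{1/2}$. Its norm is at most
\begin{equation*}
\|\bK\|^2=1-\lambda_{\min}\big(F(\bY)^{-1}\bW\big)\leq1-\lambda_{\min}\big(F(\bI)^{-1}\bW\big)=q<1.
\end{equation*}
Thus $F\circ f_p$ multiplies lengths, and hence distances, by at most $q$. Letting $p\to\infty$ proves the inequality for $\Phi$. The remaining claims follow from Banach's fixed point theorem.

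\end{document}
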